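# A SHORT PROOF OF THE BREAKDOWN BOUND FOR LMS AND LTS IN NONLINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stromberg and Ruppert (1989) bounded the breakdown function of the least median of squares (LMS) and least trimmed squares (LTS) estimators for unbounded regression functions. Their hypothesis is that divergence of the model at $x$ forces its divergence at a fixed set of $\lceil n/2\rceil+m$ design points. We prove their bound $(m+1)/n$, for $m<n/2$, by one residual inequality and one count. The argument treats both estimators together and uses no limit, continuity, or compactness. The same inequality gives a general upper bound, which contains their theorem on least squares. Two parts of the 1989 statement need correction. When $m=n/2$ the breakdown function is exactly $1/2$. The asserted equality of the LMS and LTS values holds when $m\ge\lceil n/2\rceil-1$ and can fail for every smaller $m\geq 1$.

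KEY WORDS: Breakdown function, Least median of squares, Least trimmed squares, Nonlinear regression, Robustness.

## 1. INTRODUCTION

This article gives a short proof that the LMS and LTS estimators of Rousseeuw (1984) resist contamination in a class of unbounded nonlinear models. Donoho and Huber (1983) measure resistance by the fraction of a sample that must be replaced to make the parameter estimate diverge. That fraction depends on the parameterization, so Stromberg and Ruppert (1989, 1992) follow the fitted value instead. We write SR for their 1989 report. Our theorem numbers and corrections refer to that report; we have not compared it with the journal version.

The main result on unbounded models is SR Theorem 3. Its proof compares the median with a trimmed mean, counts the original residuals in that mean, passes to a limit, and then adapts the steps to LTS. It leaves out a necessary step, namely that the minimum of the criterion stays bounded under contamination.

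The closest general method is the $d$-fullness technique of Vandev (1993), Vandev and Neykov (1998), and Müller and Neykov (2003); see also Müller (2013). It compares the criterion with an order statistic of the contaminated losses, compares that with order statistics of the original losses, and appeals to compactness of sublevel sets. For a criterion based on the $k$ smallest losses, the resulting lower bound on parameter breakdown is $\min(n-k+1,\,k-d+1)/n$. With $d=k-m$ this is the number obtained below. Related results are those of Bertsimas and Mazumder (2014) on the optimal value of the least quantile criterion, and of Alfons, Croux, and Gelper (2013) and Okuno and Yagishita (2023) on penalized trimmed estimators.

Our proof keeps two classical ideas: comparison with a fixed fit, as in Rousseeuw (1984), and a pigeonhole count, as in SR and the work on $d$-fullness. The simplification is to apply them to a single observation. The estimate passes within a fixed distance of each point that it retains, and one of those points must be an unchanged point that controls the fit at $x$. No comparison between the order statistics of two samples is needed, and the two estimators need no separate treatment.

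Section 2 states the one inequality that we use. Section 3 derives the upper bound, and Section 4 the main theorem. Section 5 gives a counterexample to the equality asserted in SR. All proofs are in the Appendix. The data-dependent bounds of SR Theorems 5–8 are not considered.

## 2. THE BREAKDOWN FUNCTION AND A RESIDUAL INEQUALITY

Let $h(x,\theta)$, $\theta\in\Theta$, be a real-valued regression function, and let $\chi=\{(x_i,y_i)\}_{i=1}^n$ be the original sample. Its residuals are $r_i(\theta)=y_i-h(x_i,\theta)$, and we put

$$C(\theta)=\sum_{i=1}^n r_i^2(\theta).$$

Let $D^s$ be the set of samples obtained by replacing at most $s$ points of $\chi$ with arbitrary points. The residuals of such a sample are written $\tilde r_i(\theta)$.

Following SR, $s$ replacements cause *breakdown at $x$* if

$$\sup_{\tilde\chi\in D^s}\bigl|h(x,\hat\theta(\tilde\chi))-h(x,\hat\theta(\chi))\bigr|=\sup_{\theta\in\Theta}\bigl|h(x,\theta)-h(x,\hat\theta(\chi))\bigr|. \tag{2.1}$$

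The *breakdown function* $\epsilon'(x,\hat\theta)$ is the least such $s$, divided by $n$. The *breakdown point* $\epsilon'(\hat\theta)$ is its infimum over the *nontrivial* $x$, those at which $h(x,\cdot)$ is not constant. When $h(x,\cdot)$ is unbounded, (2.1) says that the fitted value at $x$ is unbounded over $D^s$.

Fix $k\in\{1,\dots,n\}$. The LMS criterion $Q(\theta)$ is the $k$th smallest squared residual, and the LTS criterion is the sum of the $k$ smallest. Throughout, $\hat\theta$ is a minimizer of either criterion. We assume that a minimizer exists for each sample considered, and ties may be broken in any way unless we say otherwise. The *retained set* $S$ consists of the indices of $k$ smallest squared residuals at $\hat\theta$.

**Lemma 1.** *For any sample, any $\theta\in\Theta$, and any set $T$ of $k$ indices,*

$$\tilde r_i^2(\hat\theta)\le\sum_{j\in T}\tilde r_j^2(\theta)\qquad\text{for all } i\in S. \tag{2.2}$$

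Remark: If the minimum is not attained, one may take any $\hat\theta$ whose criterion is within a fixed $\eta>0$ of the infimum. This adds $\eta$ to the right side of (2.2). Theorems 1 and 2 remain true, with $C+\eta$ in place of $C$ in their proofs.

## 3. AN UPPER BOUND AND THE LEAST-SQUARES ESTIMATOR

The first consequence of Lemma 1 places no condition on the form of $h$.

**Theorem 1.** *For either estimator, every $k$, and every $x$,*

$$\epsilon'(x,\hat\theta)\le\frac{n-k+1}{n}.$$

For $k=n$, LTS is least squares. At a nontrivial $x$, breakdown requires at least one replacement, so the least-squares breakdown function there is $1/n$. This is SR Theorem 2. The contamination in our proof, a point mass whose response tends to infinity, is taken from the proof of that theorem.

## 4. BREAKDOWN OF LMS AND LTS IN UNBOUNDED MODELS

From now on $n\ge2$ and $k=\lfloor n/2\rfloor+1$, so that $n-k+1=\lceil n/2\rceil$. The hypotheses of the main theorem are exactly those of SR Theorem 3.

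**Theorem 2.** *Let $m\in\{1,\dots,\lfloor n/2\rfloor\}$ and fix $x$. Assume that*

1. $\sup_\theta|h(x,\theta)|=\infty$, *and*
2. *for some set $\tau$ of $n-\lfloor n/2\rfloor+m$ indices,*
$$\lim_{M\to\infty}\ \inf_{\theta:\,|h(x,\theta)|>M}\ \min_{i\in\tau}|h(x_i,\theta)|=\infty.$$

*Then, for both LMS and LTS,*

$$\frac{\min(m+1,\lceil n/2\rceil)}{n}\le\epsilon'(x,\hat\theta)\le\frac{\lceil n/2\rceil}{n}. \tag{4.1}$$

**Corollary 1.** *If a nontrivial $x$ exists and (1) and (2) hold at every nontrivial $x$, then the breakdown point $\epsilon'(\hat\theta)$ also satisfies (4.1).*

SR state their conclusion as $\epsilon'(x,\hat\theta^{LTS})=\epsilon'(x,\hat\theta^{LMS})\ge(m+1)/n$. Theorem 2 and the example of Section 5 settle both assertions for every $n$ and $m$:

| Range of $m$ | Bound $(m+1)/n$ | Equality of LMS and LTS |
|---|---|---|
| $m<\lceil n/2\rceil-1$ | true | false in general |
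| $m=\lceil n/2\rceil-1$ | true, and exact | true |
| $m=n/2$, $n$ even | false; the value is $1/2$ | true |

Thus we depart from the printed statement only where it is false.

Application: Take the Michaelis–Menten function $h(x,\theta)=Vx/(K+x)$, with $V,K\ge0$ and positive $x,x_1,\dots,x_n$. It is unbounded in $V$, and

$$h(x_i,\theta)\ge\min(1,x_i/x)\,h(x,\theta)\quad\text{for all } i.$$

Hence (1) and (2) hold with $m=\lfloor n/2\rfloor$, and both breakdown points equal $\lceil n/2\rceil/n$. This is the value in SR for odd $n$, and is $1/n$ smaller for even $n$.

SR Theorem 4 concerns the models $g(\alpha+\beta x)$. Condition (2) fails for them, because the line $\alpha+\beta x$ can be rotated about any one design point. The count used for Theorem 2 still applies.

**Theorem 3.** *Let $h(x,\theta)=g(\alpha+\beta x)$ with $\theta=(\alpha,\beta)\in\mathbb R^2$, where $g$ is continuous and increasing from $-\infty$ to $\infty$. Let $x_1,\dots,x_n$ be distinct. Then, for both estimators,*

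$$\lfloor n/2\rfloor/n\le\epsilon'(\hat\theta)\le\lceil n/2\rceil/n.$$

*The lower bound is exact if the left side of (2.1) is taken over all minimizers.*

Remark: For odd $n$ some convention on ties is needed. If the data lie exactly on one curve of the model, that curve is still a minimizer after $\lfloor n/2\rfloor$ replacements.

## 5. AN EXAMPLE

Let $1\le m<\lceil n/2\rceil-1$. Consider the straight line $h(x,\theta)=\alpha+\beta x$, $x\in\mathbb R$, on the parameter space

$$\Theta=\{(\alpha,\beta):\ \beta\ge0,\ \alpha\ge\min(\beta,1/k)\}.$$

Let the sample consist of $k-1-m$ copies of $(0,-1)$ and $n-k+1+m$ copies of $(1,-1)$. Let $\tau$ index the second group.

**Theorem 4.** *In this model both estimators exist for every sample, and (1) and (2) hold at every $x$. However ties are broken,*

$$\epsilon'(\hat\theta^{LTS})=\epsilon'(1,\hat\theta^{LTS})=\frac{m+1}{n}<\frac{\lceil n/2\rceil}{n}=\epsilon'(1,\hat\theta^{LMS})=\epsilon'(\hat\theta^{LMS}).$$

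Both ends of (4.1) are therefore attained on the same data. In the smallest case, $n=5$ and $m=1$, the two values are $2/5$ and $3/5$. The estimators differ because fitting the outliers exactly lowers the sum of the retained squared residuals but raises their maximum.

## REFERENCES

Alfons, A., Croux, C., and Gelper, S. (2013), "Sparse least trimmed squares regression for analyzing high-dimensional large data sets," *Annals of Applied Statistics*, 7, 226–248.

Bertsimas, D., and Mazumder, R. (2014), "Least quantile regression via modern optimization," *Annals of Statistics*, 42, 2494–2525.

Donoho, D. L., and Huber, P. J. (1983), "The notion of breakdown point," in *A Festschrift for Erich L. Lehmann*, Belmont, CA: Wadsworth, 157–184.

Müller, C. H. (2013), "Upper and lower bounds for breakdown points," in *Robustness and Complex Data Structures*, Berlin: Springer.

Müller, C. H., and Neykov, N. (2003), "Breakdown points of trimmed likelihood estimators and related estimators in generalized linear models," *Journal of Statistical Planning and Inference*, 116, 503–519.

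Okuno, A., and Yagishita, S. (2023), "Outlier-robust neural network training: variation regularization meets trimmed loss to prevent functional breakdown," arXiv:2308.02293.

Rousseeuw, P. J. (1984), "Least median of squares regression," *Journal of the American Statistical Association*, 79, 871–880.

Stromberg, A. J., and Ruppert, D. (1989), "Breakdown in nonlinear regression," Technical Report No. 539, University of Minnesota.

Stromberg, A. J., and Ruppert, D. (1992), "Breakdown in nonlinear regression," *Journal of the American Statistical Association*, 87, 991–997.

Vandev, D. L. (1993), "A note on breakdown point of the least median of squares and least trimmed squares estimators," *Statistics and Probability Letters*, 16, 117–119.

Vandev, D. L., and Neykov, N. M. (1998), "About regression estimators with high breakdown point," *Statistics*, 32, 111–129.

## APPENDIX: PROOFS

**Proof of Lemma 1.** For $i\in S$ and either criterion,

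$$\tilde r_i^2(\hat\theta)\le Q(\hat\theta)\le Q(\theta)\le\sum_{j\in T}\tilde r_j^2(\theta).\qquad\square$$

**Proof of Theorem 1.** Replace $n-k+1$ points by copies of $(x,t)$, and call the estimate $\hat\theta_t$. Only $k-1$ points are unchanged, so $S$ contains a copy. Fix $\theta$ and put $a=h(x,\theta)$. Apply (2.2) with $T$ made up of the unchanged points and one copy. For $t\ne a$ this gives

$$|t-h(x,\hat\theta_t)|\le\sqrt{(t-a)^2+C(\theta)}\le|t-a|+\frac{C(\theta)}{2|t-a|}.$$

Letting $t\to\infty$ shows that $\sup_t h(x,\hat\theta_t)\ge a$, and letting $t\to-\infty$ shows that $\inf_t h(x,\hat\theta_t)\le a$. Since $\theta$ is arbitrary, the fitted values have the same supremum and infimum as $h(x,\cdot)$. Hence (2.1) holds. $\square$

**Proof of Theorem 2.** Fix any $\theta_0$, and replace at most $\min(m,n-k)$ points. At least $k$ points are unchanged, and taking $k$ of them as $T$ in (2.2) gives

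$$|h(x_i,\hat\theta)|\le B:=\max_j|y_j|+\sqrt{C(\theta_0)}\qquad\text{for every unchanged } i\in S. \tag{A.1}$$

Of the $k$ indices in $S$, at most $m$ were replaced and at most $k-1-m$ lie outside $\tau$. So some $i\in S$ is unchanged and lies in $\tau$, and $\min_{i\in\tau}|h(x_i,\hat\theta)|\le B$. Since $B$ does not depend on the replacements, (2) bounds $|h(x,\hat\theta)|$ uniformly, and by (1) there is no breakdown. This is the lower bound in (4.1). The upper bound is Theorem 1. $\square$

**Proof of Corollary 1.** Take the infimum over nontrivial $x$ in (4.1). $\square$

**Proof of Theorem 3.** Replace at most $k-2$ points. Since $k-2\le n-k$, (A.1) holds, and $S$ contains two unchanged indices. Because $|g(u)|\to\infty$ as $|u|\to\infty$, the line $\hat\alpha+\hat\beta x$ is uniformly bounded at two distinct design points. There are finitely many such pairs, so $(\hat\alpha,\hat\beta)$ is bounded, and so is the fitted value at any fixed $x$. Each $h(x,\cdot)$ is unbounded, so breakdown needs at least $k-1=\lfloor n/2\rfloor$ replacements. The upper bound is Theorem 1.

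For the last assertion, keep $(x_1,y_1)$ and replace $k-1$ other points by $(x,t)$, where $x\ne x_1$. Since $g$ is onto, some curve of the model passes through all $k$ of these points. It has $Q=0$, so it is a minimizer, and its value at $x$ is the arbitrary number $t$. $\square$

**Proof of Theorem 4.** The set $\Theta$ is a union of two closed polyhedra. For each set of $k$ indices, the attainable residual vectors therefore form a closed set, on which any norm attains its minimum. So both estimators exist. Condition (1) follows by letting $\alpha\to\infty$. Condition (2) follows from

$$|h(x,\theta)|\le\max(1,|x|)\,h(1,\theta).$$

Note also that each original point has absolute residual at least $1+\alpha$. This exceeds $1$ unless $\theta=(0,0)$, where all original absolute residuals equal $1$.

*LMS.* Replace at most $n-k$ points. Then $Q(\hat\theta)\le Q(0,0)\le1$. Since $n-k<k$, the set $S$ contains an unchanged point, which forces $\hat\theta=(0,0)$. With Theorem 1, this gives $\epsilon'(x,\hat\theta^{LMS})=\lceil n/2\rceil/n$ at every $x$.

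*LTS.* Replace $m+1$ points of $\tau$ by $(1,\,t+1/k)$, where $t\ge0$. The parameter $(1/k,t)$ fits these exactly and has absolute residual $1+1/k$ at the $k-1-m$ points with $x_i=0$. Hence

$$Q(\hat\theta)\le(k-2)(1+1/k)^2=k-\frac3k-\frac2{k^2}<k.$$

Any $k$ unchanged points contribute at least $k$, so $S$ contains a new point. Thus $|t+1/k-h(1,\hat\theta)|<\sqrt k$, and letting $t\to\infty$ gives breakdown at $x=1$. By Theorem 2, $m$ replacements cause breakdown at no $x$. $\square$
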